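# Hybrid Models Revisited: One Construction for Both Layer Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models increasingly combine attention with linear recurrence. The main theorem of Merrill et al. (2026) gives a reason to do so: with its two layer types in either order, a hybrid model solves *state-based recall*, which RNNs cannot solve and transformers cannot solve unless $\mathsf{TC^0}=\mathsf{NC^1}$. Their proof builds a different network for each order, and each network passes data from one layer type to the other. We show that no data needs to be passed. The answer is the inner product of two five-dimensional vectors, one computed by attention alone and the other by recurrence alone. A single explicit network with four sublayers therefore covers both orders. We also give a short, separate proof of the scaling law in the same paper.

## 1 Introduction

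Attention and recurrence fail on different problems. Transformers can retrieve an earlier token, but under standard conjectures they cannot follow a long sequence of swaps (Merrill et al., 2024). Gated DeltaNet (GDN; Yang et al., 2025) can follow swaps once it is allowed negative eigenvalues (Grazzi et al., 2025), but its state is too small for retrieval (Arora et al., 2024; Jelassi et al., 2024). Merrill et al. (2026) joined these difficulties in state-based recall, where five pointers into a bit array are shuffled and the first is then dereferenced. Their Theorem 1 uses this task to separate hybrid models from both pure architectures.

However, their proof treats the task as a composition of two steps, so it needs two constructions. With GDN first, the network loads the pointers into the recurrent state, permutes them, and converts the result into an attention query. With attention first, it retrieves five bits, loads them into the recurrent state, and permutes those instead. We know of no other proof of the theorem.

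We replace both constructions with one. The swaps alone determine *which* pointer ends up first, and the array and pointers alone determine *what* each pointer points to. We give the first question to GDN and the second to attention. Neither reads the other's output, so they can run in either order. The construction is complete as written and invokes no outside lemma.

The closest earlier design is that of Steifer (2026), who also uses one GDN layer, two attention layers, and a final local step. His task is defined as the XOR of two independent subproblems. Our observation is that state-based recall splits too, although it is defined as a composition. The components are known. Swaps as reflections come from Grazzi et al. (2025), and matching positions by normalized vectors is the layer-norm hash of Merrill and Sabharwal (2024). Retrieving all five bits comes from the attention-first construction of Merrill et al. (2026). The two lower bounds are standard arguments, which we write out in full.

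## 2 Model and Task Overview

### 2.1 Architecture

We use the formal model of Merrill et al. (2026), which follows Merrill and Sabharwal (2025). The input is $w_0\cdots w_m$, where $w_0=\triangleright$ is a start symbol. There are no position encodings, and the network does not depend on $m$.

Each sublayer uses *masked pre-norm*. It reads $\mathbf z_t=\mathbf M\mathbf h_t/\|\mathbf M\mathbf h_t\|$ from the residual stream $\mathbf h_t$, for a matrix $\mathbf M$ of our choice, and adds its output to $\mathbf h_t$. (If the norm also subtracts the mean, read $\mathbf M\mathbf h_t$ together with its negative.)

A feedforward sublayer outputs $\mathbf U\,\mathrm{ReLU}(\mathbf W\mathbf z_t)$. A head has query, key, and value $\mathbf q_t,\mathbf k_t,\mathbf v_t$, all linear in $\mathbf z_t$. An *averaging-hard attention* head outputs the mean of $\mathbf v_s$ over the positions $s\le t$ that maximize $\mathbf q_t^\top\mathbf k_s$.

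> **Definition 1: GDN with Negative Eigenvalues** (Yang et al., 2025; Grazzi et al., 2025).
> A GDN head has unit keys and input-dependent gates $\alpha_t,\beta_t\in[0,1]$. Starting from the zero state, it computes
> $$\mathbf S_t=\alpha_t\mathbf S_{t-1}(\mathbf I-2\beta_t\mathbf k_t\mathbf k_t^\top)+\mathbf v_t\mathbf k_t^\top$$
> and outputs $\mathbf S_t\mathbf q_t$.

Merrill et al. (2026) write the gate range as an open interval, but the exact swaps in their proof use $\alpha_t=\beta_t=1$. These are the only gate values we need for Theorem 1. As in their paper, arithmetic has $O(\log m)$ bits of precision, and an RNN is any linear or nonlinear recurrent network whose state is a fixed number of such scalars.

### 2.2 Task

> **Definition 2: State-Based Recall** (Merrill et al., 2026).
> An instance consists of bits $x\in\{0,1\}^n$, pointers $p=(p_1,\dots,p_5)\in[n]^5$, and transpositions $\pi_1,\dots,\pi_n$ of $[5]$. Each $\pi_i$ in turn exchanges two entries of $p$. If $q$ is the resulting tuple, the answer is $x_{q_1}$.

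As in the original theorem, pointers are unary. We write an instance as
$$\triangleright\;x_1\cdots x_n\;a_1^{p_1}\cdots a_5^{p_5}\;\pi_1\cdots\pi_n,$$
so $x_i$ sits at position $i$. The model answers by the sign of one coordinate at the last position. Appendix A.3 treats other encodings.

## 3 Expressive Power of Hybrid Models

### 3.1 Background: Transformers and Circuits

All circuit classes are $\mathsf{FO}$-uniform. We use two published results, and only for the transformer lower bound. The original proof uses both as well.

**Fact 1** (Merrill and Sabharwal, 2023; Chiang, 2025). Every language recognized by a fixed-depth transformer with averaging-hard or softmax attention, at logarithmic or polynomial precision, is in $\mathsf{TC^0}$.

**Fact 2** (Barrington, 1989; Barrington et al., 1990). Deciding whether a product of elements of $A_5$ is the identity is $\mathsf{NC^1}$-complete under $\mathsf{FO}$ reductions.

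### 3.2 State-Based Recall Is an Inner Product

Let $\mathbf P_i$ be the permutation matrix of $\pi_i$. Viewing $p$ as a row vector, we have $q=p\,\mathbf P_1\cdots\mathbf P_n$. The first column of this matrix product is a standard basis vector $\mathbf e_{j^*}$, so $q_1=p_{j^*}$. Hence
$$x_{q_1}=\sum_{j=1}^5 c_j\,x_{p_j},\qquad\text{where}\quad\mathbf c=\mathbf P_1\cdots\mathbf P_n\mathbf e_1=\mathbf e_{j^*}.\tag{1}$$
The vector $\mathbf c$ depends only on the swaps, and the bits $x_{p_j}$ do not depend on the swaps at all.

> **Theorem 1: State-Based Recall Separation** (Merrill et al., 2026, Theorem 1).
> State-based recall is solved by a hybrid model in which all GDN layers precede all averaging-hard attention layers, and also by one in which they all follow. No RNN solves it. If $\mathsf{TC^0}\ne\mathsf{NC^1}$, no transformer solves it.

*Proof Sketch.* Four sublayers evaluate (1):

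| Sublayer | Type | Reads, besides the token | Computes |
|---|---|---|---|
| Track | GDN | nothing | $\mathbf c$ |
| Count | attention | nothing | symbol frequencies |
| Fetch | attention | Count | $x_{p_1},\dots,x_{p_5}$ |
| Select | feedforward | Track, Fetch | the inner product |

Track can be placed before Count or after Fetch without changing any weight. For the lower bounds, fix one factor in (1). Fixing the bits leaves a word problem that is too hard for transformers. Fixing $\mathbf c$ leaves array lookup, which is too hard for RNNs. Appendix A gives the full proof. ∎

### 3.3 Discussion: What the Separation Requires

The task needs both layer types, but it does not need either to build on the other. The same weights work when Track runs in parallel with the attention layers. State-based recall thus differs from the tasks of Cooper et al. (2026), where layer order matters under bounds on window and state size.

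The attention-first network also cannot drop an attention layer. The output of a single leading attention layer is determined by the current token and the symbol counts of the prefix. If only GDN layers follow it, the whole model can be run with $O(\log n)$ bits of state, which Lemma 2 below rules out.

## 4 Scaling Behavior in the Quantization Model

Merrill et al. (2026) prove two further theorems that are independent of Theorem 1. We do not revisit the one on padded models. The other extends the quantization model of Michaud et al. (2023), and it too follows from one identity. Notation in this section and Appendix B is local to them.

Fix $\alpha>0$, and write $\zeta=\zeta(\alpha+1)$ and $\gamma=\alpha/(\alpha+1)$. Task $k\ge1$ has frequency $p_k=k^{-\alpha-1}/\zeta$. Its loss is $L_0-\Delta_k$ if it is learned and $L_0$ otherwise. The triples $(\Delta_k,C_k,T_k)$ are i.i.d. with positive entries. They equal $(\Delta,C,T)$ with probability $1-\epsilon$, when the task is expressible, and $(\Delta',C',T')$ otherwise.

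With $D$ tokens, task $k$ is learned if and only if $Dp_k\ge T_k$. With $N$ parameters, it is learned if and only if $C_1+\dots+C_k\le N$. Let $\tilde L$ be the expected frequency-weighted loss, and let $L_\infty=L_0-\mathbb E[\Delta_1]$.

> **Theorem 2: Expressivity-Aware Scaling Laws** (Merrill et al., 2026, Theorem 4).
> As $N\to\infty$ and $D\to\infty$, respectively,
> $$\tilde L(N)-L_\infty\sim\frac{\mathbb E[\Delta_1]\,\mathbb E[C_1]^\alpha}{\alpha\zeta}N^{-\alpha},\qquad \tilde L(D)-L_\infty\sim\frac{\mathbb E[\Delta_1T_1^\gamma]}{\alpha\zeta^{1-\gamma}}D^{-\gamma}.$$

The numerators are the coefficients $A_\epsilon$ and $B_\epsilon$ of the original statement, whose "$\approx$" we make precise as asymptotic equivalence. The proof in Appendix B needs no division of the tasks into phases.

## 5 Conclusion

Writing state-based recall as an inner product removes the second construction, the loading of pointers or bits into the recurrent state, and the conversion of recurrent outputs into queries. What remains is a reflection, an average, the Cauchy–Schwarz inequality, and six ReLU units.

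## A Proofs: Expressive Power of Hybrid Models

### A.1 Limitations of Transformers and RNNs

**Lemma 1.** *If a transformer solves state-based recall, then $\mathsf{TC^0}=\mathsf{NC^1}$.*

*Proof.* Each element of $A_5$ is a product of exactly four transpositions, since we may pad with $(1\,2)(1\,2)$. Expand a given word over $A_5$ letter by letter into $\pi_1\cdots\pi_n$, and let $\mathbf G=\mathbf P_1\cdots\mathbf P_n$.

Take $x=10^{n-1}$ and $p=(1,2,2,2,2)$. By (1), the answer is $\mathbf G_{11}$. If we exchange the names $1$ and $j$ in every transposition, the answer becomes $\mathbf G_{jj}$. These five instances are $\mathsf{FO}$-definable from the word, and $\mathbf G=\mathbf I$ exactly when all five answers are 1. Fact 1 then puts the $A_5$ word problem in $\mathsf{TC^0}$, and Fact 2 gives $\mathsf{TC^0}=\mathsf{NC^1}$. ∎

**Lemma 2.** *A recurrent model that solves state-based recall needs at least $2^n$ states on instances with $n$ bits.*

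*Proof.* Follow $\triangleright x$ by the pointers $(i,\,n+1-i,\,1,1,1)$ and $n$ copies of $(4\,5)$. The answer is $x_i$. The input length, and hence the precision, is the same for every $i$. Two arrays that differ at some $i$ must therefore leave different states after $\triangleright x$. ∎

### A.2 Power of Hybrid Models

*Proof of Theorem 1.* Lemma 1 handles transformers. An RNN with logarithmic, or even sublinear, precision has $2^{o(n)}$ states, so Lemma 2 handles RNNs.

The residual stream of our hybrid model holds the one-hot code $\mathbf o_t$ of the token $w_t$. It also has one slot, initially zero, for the output of each sublayer. Every sublayer reads $\mathbf o_t$. Any function of the current token, including the constant 1, is linear in $\mathbf o_t$.

**Track** *reads only $\mathbf o_t$*, which already has norm 1. It has five GDN heads, with keys in $\mathbb R^6$, scalar values (any further value coordinates are zero), query $\mathbf e_1$, and $\alpha_t=\beta_t=1$. Head $j$ uses
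$$(\mathbf k_t,v_t)=\begin{cases}(\mathbf e_j,\;1)&\text{if }w_t=\triangleright,\\ \big((\mathbf e_r-\mathbf e_s)/\sqrt2,\;0\big)&\text{if }w_t=(r\,s),\\ (\mathbf e_6,\;0)&\text{otherwise.}\end{cases}$$
The first case sets the state to $\mathbf e_j^\top$. The second multiplies it by $\mathbf I-(\mathbf e_r-\mathbf e_s)(\mathbf e_r-\mathbf e_s)^\top$, which exchanges coordinates $r$ and $s$. The third negates coordinate 6, which is always zero. The final output of head $j$ is thus $\mathbf e_j^\top\mathbf P_1\cdots\mathbf P_n\mathbf e_1=c_j$.

**Count** *reads only $\mathbf o_t$.* It is an attention head whose scores are all zero. By averaging indicators, it writes the vector $\mathbf f_t$ of frequencies of $\triangleright,a_1,\dots,a_5$ in $w_0\cdots w_t$. In particular,
$$f_t(\triangleright)=\frac1{t+1},\qquad f_t(a_j)=0\ \text{ for }t\le n,\qquad f_m(a_j)=\frac{p_j}{m+1}.$$

**Fetch** *reads $(\mathbf o_t,\mathbf f_t)$*, which has norm $\rho_t=\sqrt{1+\|\mathbf f_t\|^2}$. It has five attention heads. Head $j$ uses
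$$\mathbf k_t=\frac{\big(1,\;f_t(\triangleright)\big)}{\rho_t},\qquad \mathbf q_t=\frac{\big(f_t(\triangleright)+f_t(a_j),\;f_t(\triangleright)\big)}{\rho_t},\qquad v_t=\pm\frac1{\rho_t},$$
with the plus sign exactly when $w_t=1$.

The key $\mathbf k_t$ points in the direction $(t+1,1)$. Its length is at most 1, and it is exactly 1 for $t\le n$. The final query $\mathbf q_m$ points in the direction $(p_j+1,1)$, and $p_j\le n$. By Cauchy–Schwarz, $t=p_j$ is the unique maximizer of $\mathbf q_m^\top\mathbf k_t$. The final output of head $j$ is thus
$$b_j=(2x_{p_j}-1)/\rho_{p_j}\in[-1,1].$$

**Select** *reads $\mathbf o_t$ and the outputs of Fetch and Track.* ReLU is positively homogeneous, so at the last position this sublayer can output
$$\sum_{j=1}^5\mathrm{ReLU}(b_j+2c_j-1)-\mathrm{ReLU}(1),$$
divided by the norm of what it reads. Since $\mathbf c=\mathbf e_{j^*}$, term $j^*$ equals $b_{j^*}+1$ and the other four vanish. The output is a positive multiple of $b_{j^*}$, which by (1) is positive exactly when $x_{q_1}=1$.

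**Order.** Track reads nothing written by Count or Fetch, and they read nothing written by Track. The orders (Track, Count, Fetch, Select) and (Count, Fetch, Track, Select) therefore give the same output. Each has one alternation between layer types. Any other feedforward sublayers that the architecture requires are set to zero.

**Precision.** Suppose each operation has error at most $\delta\ll1/m$. The ties in Count remain exact because its scores are zero. Count and Track accumulate error $O(m\delta)$, the latter because its exact transitions are orthogonal. In Fetch, the final query has length $\Omega(1/m)$ and distinct keys are $\Omega(1/m^2)$ apart in angle, so the winning score leads by $\Omega(m^{-5})$. The exact output of Select has magnitude $\Omega(1)$. Hence $\delta=1/\mathrm{poly}(m)$ preserves the answer, and $O(\log m)$ bits suffice. ∎

### A.3 Other Encodings

This subsection is not needed for Theorem 1.

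**A Shared Unary Symbol.** Suppose the pointers are written $\#a^{p_1}\cdots\#a^{p_5}$. Just before Count, add a head that computes the frequencies of $\triangleright$ and $\#$. A feedforward sublayer reading only this pair can write $(1,j)/\sqrt{1+j^2}$, where $j\le5$ is the number of separators so far. A second one reads this vector and the token. It has finitely many possible inputs, so it can write the one-hot code of the token with $a$ renamed $a_j$. Count and Fetch use this code in place of $\mathbf o_t$. Track is unaffected, so both orders still work.

**Binary Pointers and Unique Hard Attention.** Merrill et al. (2026) remark that both are possible when GDN comes first. Our network gives the same conclusion if we replace Count by extra heads in the Track layer. With $\beta_t=0$ and $\mathbf k_t=\mathbf q_t=\mathbf e_1$, a head computes the scalar recurrence $s\leftarrow\alpha_ts+v_t$. Let one such head count the position $t$.

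Write pointer $j$ with $\ell=O(\log n)$ digits, least significant first, using its own two digit symbols. On each digit $d$ of that pointer, two more heads update $A_j\leftarrow(A_j+d)/2$ and $B_j\leftarrow(B_j+1)/2$. On other tokens they keep their values. Both are zero for $t\le n$, and at the end
$$(1-B_j,\,A_j)=2^{-\ell}(1,p_j).$$
Let $\mathbf f_t$ collect these eleven scalars. Give Fetch the key $(1,t)/\rho_t$ and the query $(1-B_j,A_j)/\rho_t$. For unary pointers, let $A_j$ count the symbol $a_j$ and set $B_j=0$.

The same Cauchy–Schwarz argument applies, and all margins are inverse polynomial. The maximizer is unique, so no averaging is needed. This model has one GDN layer and one attention layer.

## B Proofs: Scaling Behavior in the Quantization Model

*Proof of Theorem 2.* Let $R(y)=\sum_{k>y}p_k$. Comparison with an integral gives $R(y)\sim y^{-\alpha}/(\alpha\zeta)$. By definition,
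$$\tilde L-L_\infty=\sum_k p_k\,\mathbb E\big[\Delta_k\mathbf 1\{k\text{ is unlearned}\}\big].$$
In term $k$, exchange the triples of tasks $1$ and $k$, which preserves their joint distribution. This replaces $\Delta_k$ by $\Delta_1$. It turns the event $Dp_k<T_k$ into $Dp_k<T_1$, and it leaves the event $C_1+\dots+C_k>N$ unchanged. Under either budget, therefore,
$$\tilde L-L_\infty=\mathbb E[\Delta_1R(K)],$$
where $K=(D/(\zeta T_1))^{1/(\alpha+1)}$ for tokens and $K=\max\{k\ge0:C_1+\dots+C_k\le N\}$ for parameters.

For tokens, the expectation has two terms, and substituting the estimate for $R$ gives the claim. For parameters, the strong law of large numbers gives $K/N\to1/\mathbb E[C_1]$ almost surely. Since $K\ge\lfloor N/\max(C,C')\rfloor$, the variables $N^\alpha R(K)$ are uniformly bounded, and bounded convergence gives the claim. ∎
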